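# Worst-Case Performance of Linearized Power Networks under Repeated Line Contingencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-form performance measures are known for a power network subjected to one instantaneous line fault. We ask how large the response can be when a line is opened and reclosed any number of times, for a total outage time $T$. We consider the linearized swing equations of a lossless, Kron-reduced network, and faults that leave it connected. For all inertias and dampings, the relative change of the flow on the reclosed line is at most $Y(\sigma T)$. The function $Y$ is explicit, grows exponentially, and is the same for every network. The rate $\sigma$ is an effective susceptance times an effective resistance, computed for the matrix geometric mean of the inertia matrix and the Laplacian. For almost every choice of inertias, this bound is the exact worst case in the limit of vanishing damping. Under the same two conditions, we determine the worst primary control effort and damping-weighted angle coherence within a factor of four. When several lines fail, one at a time, we also find to leading order the fractions of time they may be out without risk of instability.

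## I. Introduction

A transmission line that trips is usually reclosed, and it may trip again. Intermittent contacts, malfunctioning relays and malicious breaker commands all produce sequences of short outages. It is therefore useful to know how much harm a given amount of outage time can do.

Transients in power networks are commonly assessed with quadratic performance measures [1], [2]. Coletta and Jacquod [3] extended these measures from nodal disturbances to line faults in Kron-reduced networks [4]. For a Dirac-$\delta$ fault between two machines, they found that the primary control effort is governed by inverse inertias and the angle coherence by the resistance distance [5]. Later works treat the rate of change of frequency after a line loss [6] and the screening of overloads after a fault [7].

A line fault is a multiplicative perturbation. In [3] it reduces to an additive one because it strikes a network at rest. A second fault strikes a moving network and can amplify the motion. It is known that breaker switching can destabilize a grid [8], [9], and that periodic couplings cause parametric resonance [10]. Closest to our work, Chikmagalur and Bamieh [11] computed the first-order instability tongues for a weak sinusoidal modulation of one edge. Each tongue involves one or two modes. For general switched systems, sufficient stability conditions limit the time spent in unfavorable configurations [12], [13]. To our knowledge, the worst response of a network for a given total outage time has not been determined.

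We solve this problem for the linearized swing equations, taking the worst case over both timing and damping. If a line carrying a flow $P$ is out for a total time $T$, its flow after reclosing differs from $P$ by at most $|P|\,Y(\sigma T)$, where

$$
Y(4\,\mathrm{artanh}\,\eta-3\eta)=\frac{\eta\sqrt{1+\eta^2}}{1-\eta^2},\qquad 0\le \eta<1. \tag{1}
$$

On every network, and for almost every choice of inertias, this value is approached as the damping tends to zero. The network enters only through $\sigma$, which involves a spectral sum halfway between the two found in [3].

Under the same conditions, $\sigma$ governs the performance measures of [3] and the stability threshold for recurrent faults. In the setting of [11], it is proportional to the *sum* of the widths of all principal tongues, because well-timed faults pump all modes together. It can thus exceed any single-mode rate by a factor proportional to the network size.

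Several ideas are borrowed. For one oscillator, our amplitude estimate is of Prüfer type [14]. Interleaving short quadratic interactions with phase rotations is used for optimal squeezing of two quantum modes in [15]. Rationally independent frequencies are exploited in the additive control of oscillators [16]. Representing a damped system by a continuum of undamped oscillators is classical [17].

Section II fixes the notation and Section III the model. Section IV develops the tools for the upper and lower bounds. Section V contains the main results, Propositions 6–8, and Section VI gives examples. Section VII concludes.

## II. Mathematical preliminaries and notation

We write $\mathbf 1$ for the vector of ones, $e_i$ for the unit vectors, $e_{(i,j)}=e_i-e_j$, and $\dagger$ for the pseudoinverse. Let $L$ be the Laplacian of a connected weighted graph with $g\ge2$ nodes, and let $M=\mathrm{diag}(\{m_i\})$ with $m_i>0$. The modes $u_k$ and their frequencies $0=\nu_1<\nu_2\le\dots\le\nu_g$ are defined by

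$$
Lu_k=\nu_k^2Mu_k,\qquad u_j^\top Mu_k=\delta_{jk}.
$$

For $v\perp\mathbf 1$ we set

$$
\mu(v)=\sum_{k\ge2}(v^\top u_k)^2,\quad 
\Omega^\#(v)=\sum_{k\ge2}\frac{(v^\top u_k)^2}{\nu_k},\quad 
\Omega(v)=\sum_{k\ge2}\frac{(v^\top u_k)^2}{\nu_k^2}. \tag{2}
$$

Then $\mu(v)=v^\top M^{-1}v$ and $\Omega(v)=v^\top L^\dagger v$, so $\Omega(e_{(i,j)})$ is the resistance distance. The Cauchy–Schwarz inequality gives $\Omega^\#\le\sqrt{\mu\Omega}$.

For $M=\mathbb I$, the middle sum is the order-$1/2$ case of the generalized resistance distances in [6]. In general it is related to the matrix geometric mean [18],

$$
M\#L=M^{1/2}\big(M^{-1/2}LM^{-1/2}\big)^{1/2}M^{1/2}.
$$

**Proposition 1.** *The matrix $M\#L$ is the Laplacian of a connected graph, and*

$$
\Omega^\#(v)=v^\top(M\#L)^\dagger v=\frac2\pi\int_0^\infty v^\top(p^2M+L)^{-1}v\,dp . \tag{3}
$$

*In particular, $\Omega^\#(e_{(i,j)})$ is a resistance distance.*

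*Proof.* We have $(M\#L)u_k=\nu_kMu_k$ and $(p^2M+L)^{-1}=\sum_ku_ku_k^\top/(p^2+\nu_k^2)$. These identities give (3), $(M\#L)\mathbf 1=0$, and

$$
M\#L=\frac2\pi\int_0^\infty\big[M-p^2M(p^2M+L)^{-1}M\big]dp .
$$

The matrix $p^2M+L$ is an irreducible nonsingular M-matrix, so its inverse has positive entries. The off-diagonal entries of $M\#L$ are therefore negative. ∎

For $y\ge0$ we define

$$
\Phi(y)=\max_\vartheta\ \cos\vartheta\,(1+y\sin\vartheta). \tag{4}
$$

The maximum is attained in $[0,\pi/2]$, so $\Phi$ is nondecreasing and Lipschitz. Taking $\vartheta=\pi/4$ shows that $\Phi(y)\ge(1+y)/2$.

**Proposition 2.** *The solution of $Y'=\Phi(Y)$, $Y(0)=0$, is given by (1). It satisfies $Y(x)\sim x$ as $x\to0$ and $Y(x)\sim e^{(x+3)/2}/\sqrt8$ as $x\to\infty$.*

*Proof.* The $\vartheta$-derivative in (4) is $y\cos2\vartheta-\sin\vartheta$, which decreases strictly on $[0,\pi/2]$. The maximizer $\vartheta_*(y)\in[0,\pi/4)$ is thus continuous and determined by

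$$
\sin\vartheta_*=y\cos2\vartheta_* . \tag{5}
$$

With $\eta=\tan\vartheta_*$ one finds $y=\eta\sqrt{1+\eta^2}/(1-\eta^2)$, $\Phi=\cos^3\vartheta_*/\cos2\vartheta_*$, and

$$
\frac{dy}{\Phi(y)}=\frac{1+3\eta^2}{1-\eta^2}\,d\eta .
$$

Integration gives (1). The asymptotics follow from $\Phi(0)=1$ and from $(1-\eta^2)^{-1}=\cosh^2[(x+3\eta)/4]$. ∎

## III. Power network model and fault schedules

We use the model of [3]. A connected, lossless network in the DC approximation has $g\ge2$ machines and any number of passive nodes. The machines have inertia matrix $M$ and damping matrix $D=\mathrm{diag}(\{d_i\})$ with $d_i>0$. The ratios $d_i/m_i$ are arbitrary.

Labelling machines by $g$ and passive nodes by $c$, the Kron reduction of the physical Laplacian is $L=L^{gg}-L^{gc}[L^{cc}]^{-1}L^{cg}$. It is the Laplacian of a connected graph [4].

Consider a line $\ell=(\alpha,\beta)$ with susceptance $b_\ell$ and nominal flow $P_\ell$. Split $e=e_{(\alpha,\beta)}$ into blocks $(e^g,e^c)$ and set

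$$
v_\ell=e^g-L^{gc}[L^{cc}]^{-1}e^c .
$$

Then $v_\ell\perp\mathbf 1$. Let $\varphi$ be the deviation of the machine angles from their nominal values. Whenever all lines are in service, the flow on $\ell$ is $P_\ell+\Delta P_\ell$, with $\Delta P_\ell=b_\ell v_\ell^\top\varphi$.

If the removal of $\ell$ leaves the network connected, then $L^{cc}-b_\ell e^ce^{c\top}$ is positive definite, and we define

$$
\kappa_\ell=\frac{b_\ell}{1-b_\ell\, e^{c\top}[L^{cc}]^{-1}e^c}>0,\qquad F_\ell=\frac{\kappa_\ell P_\ell}{b_\ell},\qquad \sigma_\ell=\kappa_\ell\,\Omega^\#(v_\ell). \tag{6}
$$

For a line between two machines, $v_\ell=e_{(\alpha,\beta)}$, $\kappa_\ell=b_\ell$ and $F_\ell=P_\ell$.

Opening $\ell$ is equivalent to keeping it and adding an injection $fe$, where $f$ equals the resulting flow on $\ell$. Eliminating the passive angles gives

$$
f=P_\ell+b_\ell v_\ell^\top\varphi+f\,b_\ell\, e^{c\top}[L^{cc}]^{-1}e^c,
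$$

and the injection acts on the machines as $fv_\ell$. This covers the three types of line distinguished in [3]. The swing equations become

$$
M\ddot\varphi+D\dot\varphi+L\varphi=\sum_{\ell\in\mathcal L}s_\ell(t)\,\big(F_\ell+\kappa_\ell v_\ell^\top\varphi\big)\,v_\ell . \tag{7}
$$

Here $\mathcal L$ is the set of lines whose removal leaves the network connected and for which $v_\ell\ne0$. Faults with $v_\ell=0$ do not affect the machines.

The function $s_\ell$ equals $1$ when $\ell$ is open and $0$ otherwise. A *schedule* is a family $\{s_\ell\}$ with finitely many switchings in each bounded interval and at most one line open at a time. Unless stated otherwise, $\varphi(0)=\dot\varphi(0)=0$.

The primary control effort and the angle coherence are

$$
\mathcal P_\omega=\int_0^\infty\dot\varphi^\top D\dot\varphi\,dt,\qquad \mathcal P_\varphi=\int_0^\infty\varphi^\top D\varphi\,dt .
$$

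For uniform damping $d$, the second is $d$ times the measure used in [3].

Our sharpness results use the following condition.

**Assumption 1.** *(a) The frequencies $\nu_2,\dots,\nu_g$ are linearly independent over $\mathbb Q$. (b) $v_\ell^\top u_k\neq0$ for all $\ell\in\mathcal L$ and $k\ge2$.*

**Proposition 3.** *On every network, Assumption 1 holds for Lebesgue-almost every $(m_1,\dots,m_g)$.*

*Proof.* (a) Fix integers $n_2,\dots,n_g$, not all zero. Multiply the sums $\sum_k\pm n_{\pi(k)}\nu_k$ over all signs and all permutations $\pi$. The product is a symmetric polynomial in the $\nu_k^2$. It is therefore a polynomial in their elementary symmetric functions

$$
E_j=\sum_{|J|=j}\det L_{JJ}\prod_{i\in J}m_i^{-1},\qquad 1\le j<g,
$$

and hence in the $m_i^{-1}$.

This polynomial is not identically zero. To see this, take $m_i=\delta^i$ and let $\delta\to0$. The proper principal minors of $L$ are positive, so $E_j$ is of exact order $\prod_{k>g-j}\delta^{-k}$. It is also of exact order $\prod_{k>g-j}\nu_k^2$. Thus $\nu_k^2$ is of exact order $\delta^{-k}$, and none of the sums vanishes for small $\delta$. Each of the countably many integer relations therefore holds only on a null set.

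(b) Suppose $Lu=\nu^2Mu$ with $\nu>0$, $u\neq0$ and $v_\ell^\top u=0$. Let $J$ be the support of $u$. The conditions $v_\ell^\top u=0$ and $(Lu)_j=0$ for $j\notin J$ define a proper subspace of $\mathbb R^J$. If $J$ contains all nodes, this is because $v_\ell\ne0$. Otherwise it is because some $j\notin J$ is adjacent to $J$.

For $i\in J$ we have $m_i=(Lu)_i/(\nu^2u_i)$. Hence $M$ is a smooth function of the direction of $u$, of $\nu$, and of the $m_j$ with $j\notin J$. These are at most $(|J|-2)+1+(g-|J|)=g-1$ parameters, so such $M$ form a null set. ∎

## IV. Spectral representation and phase-locked faults

Let $\Pi$ be the orthogonal projector onto $\mathbf 1^\perp$. The impulse response $G(t)$ solves $M\ddot G+D\dot G+LG=0$ with $G(0)=0$ and $M\dot G(0)=\Pi$. The free dynamics is exponentially stable up to a uniform angle shift. The conserved quantity $\mathbf 1^\top(M\dot G+DG)=0$ excludes this shift, so $G$ decays exponentially.

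With nonuniform damping ratios the modes are coupled. The next result replaces the modal expansion.

**Proposition 4.** *There is an integrable function $W(\nu)$, with values in the real symmetric positive semidefinite matrices, such that for all $w\perp\mathbf 1$*

$$
\Pi G(t)=\int_0^\infty W(\nu)\sin\nu t\,d\nu,\qquad \int_0^\infty w^\top W(\nu)w\,d\nu\le\Omega^\#(w). \tag{8}
$$

*Proof.* The Laplace transform of $G$ is $Z(p)\Pi$, where $Z(p)=(p^2M+pD+L)^{-1}$ is symmetric. At $p=\mathrm i\nu$ with $\nu>0$, one has $Z^*-Z=2\mathrm i\nu Z^*DZ$. Therefore

$$
W(\nu):=\frac2\pi\int_0^\infty\Pi G(t)\sin\nu t\,dt=\frac{2\nu}{\pi}\,\Pi Z(\mathrm i\nu)^*DZ(\mathrm i\nu)\Pi
$$

is real and positive semidefinite. It is bounded, and it is $O(\nu^{-3})$ at infinity. Fourier inversion gives the first formula.

For $p>0$, the Laplace transform of that formula is $\Pi Z(p)\Pi=\int_0^\infty W(\nu)\,\nu\,(p^2+\nu^2)^{-1}d\nu$. Integrating over $p$ yields

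$$
\int_0^\infty w^\top Ww\,d\nu=\frac2\pi\int_0^\infty w^\top Z(p)w\,dp . \tag{9}
$$

Since $Z(p)\preceq(p^2M+L)^{-1}$, the inequality follows from (3). ∎

We next construct schedules for the undamped system, $D=0$. We fix one line and drop its index. Write $\varphi=\sum_kq_ku_k$, and for $k\ge2$ set

$$
a_k=\frac{\dot q_k+\mathrm i\nu_kq_k}{\sqrt{\nu_k}},\qquad h_k=\frac{v^\top u_k}{\sqrt{\nu_k}},\qquad \Lambda=\mathrm{diag}(\nu_2,\dots,\nu_g).
$$

Then $v^\top\varphi=\mathrm{Im}\,h^\top a$ and $\kappa\|h\|^2=\sigma$. Equation (7) gives

$$
\dot a=\mathrm i\Lambda a+s(t)\big(F+\kappa\,\mathrm{Im}\,h^\top a\big)h . \tag{10}
$$

We use Kronecker's theorem [19, Ch. 23]: under Assumption 1(a), the matrices $e^{\mathrm i\Lambda t}$ are dense in the group of diagonal unitary matrices. By compactness of this group, each nonempty open subset is visited in every time interval of sufficient length. Waiting uses no outage time, so each fault can be delayed until all modes have the desired phase.

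**Proposition 5.** *Let $D=0$ and let Assumption 1(a) hold. Let $T>0$, let $\vartheta$ be a continuous real function on $[0,T]$, and let $R$ be diagonal and unitary. There is a sequence of schedules, the $n$th having $n$ faults of total duration $T$ and ending before a time $t_n$, such that $a(t_n)\to Rz(T)$ for every $a(0)$. Here $z$ solves*

$$
\frac{dz}{d\tau}=e^{-\mathrm i\vartheta(\tau)}\Big[F+\kappa\,\mathrm{Im}\big(e^{\mathrm i\vartheta(\tau)}h^\top z\big)\Big]h,\qquad z(0)=a(0). \tag{11}
$$

*Proof.* Let each fault last $T/n$. Start the $j$th fault after the previous one has ended, at a time $t$ for which $\|e^{\mathrm i\Lambda t}-e^{\mathrm i\vartheta(jT/n)}\mathbb I\|<1/n$. Choose $t_n$ after the last fault with $\|e^{\mathrm i\Lambda t_n}-R\|<1/n$.

The vector $z_n=e^{-\mathrm i\Lambda t}a$ is constant between faults. As a function of the accumulated outage time $\tau$, it solves

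$$
\frac{dz_n}{d\tau}=\Big[F+\kappa\,\mathrm{Im}\big(h^\top U_nz_n\big)\Big]U_n^*h,\qquad U_n(\tau)=e^{\mathrm i\Lambda t(\tau)} .
$$

By construction, $U_n(\tau)\to e^{\mathrm i\vartheta(\tau)}\mathbb I$ uniformly on $[0,T]$. Gronwall's inequality gives $z_n(T)\to z(T)$. ∎

## V. Repeated line contingencies: Main results

In Propositions 6 and 7, a single line $\ell\in\mathcal L$ is faulted, and we again drop its index. We denote by $\mathcal S_T$ the schedules with finitely many faults of this line and total outage time at most $T$. Throughout, $D_0$ is any fixed positive diagonal matrix.

**Proposition 6 (Worst-case overload).** *For all $M$ and $D$, all schedules in $\mathcal S_T$ and all $t$,*

$$
|\Delta P(t)|\le|P|\,Y(\sigma T), \tag{12}
$$

*and every other line $j$ satisfies*

$$
|\Delta P_j(t)|\le|P|\,\frac{b_j}{b}\sqrt{\frac{\Omega^\#(v_j)}{\Omega^\#(v)}}\;Y(\sigma T). \tag{13}
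$$

*If Assumption 1(a) holds and $D=\epsilon D_0$, then*

$$
\lim_{\epsilon\to0}\ \sup_{\mathcal S_T}\ \sup_t|\Delta P(t)|=|P|\,Y(\sigma T). \tag{14}
$$

*This value is approached after the last reclosing, with $\Delta P$ of the same sign as $P$.*

*Proof.* If $P=0$ then $\varphi\equiv0$, so assume $P\neq0$.

*Upper bound.* Let $f=s\,(F+\kappa v^\top\varphi)$ and $A(t,\nu)=\int_0^te^{\mathrm i\nu(t-t')}f(t')\,dt'$. Define $\zeta\in\mathbb C$ and $y\ge0$ by

$$
\zeta=\frac bP\int_0^\infty v^\top Wv\,A\,d\nu,\qquad y^2=\frac{b^2\,\Omega^\#(v)}{P^2}\int_0^\infty v^\top Wv\,|A|^2d\nu .
$$

By (8), $w^\top\varphi=\mathrm{Im}\int_0^\infty w^\top Wv\,A\,d\nu$ for $w\perp\mathbf 1$. In particular, $\mathrm{Im}\,\zeta=\Delta P/P$ and $f=sF(1+\mathrm{Im}\,\zeta)$. Since $W\succeq0$, the Cauchy–Schwarz inequality and (8) give

$$
|\zeta|\le y,\qquad |w^\top\varphi|\le\frac{|P|}{b}\sqrt{\frac{\Omega^\#(w)}{\Omega^\#(v)}}\;y . \tag{15}
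$$

We have $\partial_t|A|^2=2f\,\mathrm{Re}\,A$. On bounded time intervals this is bounded uniformly in $\nu$, so we may differentiate under the integral:

$$
\frac{d(y^2)}{dt}=2\sigma s\,\mathrm{Re}\,\zeta\,(1+\mathrm{Im}\,\zeta)\le2\sigma s\,|\zeta|\,\Phi(|\zeta|)\le2\sigma s\,y\,\Phi(y).
$$

For $\delta>0$, the function $y_\delta=\sqrt{y^2+\delta^2}$ thus satisfies $\dot y_\delta\le\sigma s\,\Phi(y_\delta)$. By Proposition 2 this means $\frac{d}{dt}Y^{-1}(y_\delta)\le\sigma s$. Integrating and letting $\delta\to0$ gives

$$
y(t)\le Y\Big(\sigma\int_0^ts\,dt'\Big). \tag{16}
$$

Together with (15), this proves (12) and (13).

*Lower bound.* First take $D=0$. Write $\vartheta_*$ for $\vartheta_*(Y(\sigma\tau))$, and set

$$
\chi(\tau)=-\sigma\int_0^\tau\cos^2\vartheta_*\,d\tau',\qquad \vartheta=\vartheta_*-\chi,\qquad z(\tau)=\frac F\sigma\,Y(\sigma\tau)\,e^{\mathrm i\chi}h .
$$

The two sides of (11) are then

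$$
F\big[\Phi(Y)-\mathrm iY\cos^2\vartheta_*\big]e^{\mathrm i\chi}h\qquad\text{and}\qquad Fe^{-\mathrm i\vartheta_*}(1+Y\sin\vartheta_*)\,e^{\mathrm i\chi}h .
$$

They agree by (4) and (5). Apply Proposition 5 with $R=\mathrm ie^{-\mathrm i\chi(T)}\mathbb I$. It gives $a(t_n)\to\mathrm iFY(\sigma T)h/\sigma$, and therefore

$$
q_k(t_n)\to\frac{F\,Y(\sigma T)}{\sigma}\,\frac{v^\top u_k}{\nu_k},\qquad k\ge2. \tag{17}
$$

By (6), $\Delta P(t_n)\to P\,Y(\sigma T)$. For each fixed $n$, the state at time $t_n$ depends continuously on $D$. Letting $\epsilon\to0$ and then $n\to\infty$ proves (14). ∎

**Remark 1.** The rate $\sigma$ is continuous in $M$. By Proposition 3, (12) is therefore optimal on every network among bounds that are continuous in $M$ and independent of $D$. If $D$ is known, the same proof gives (12) with $\Omega^\#(v)$ replaced by the smaller integral (9), taken at $w=v$.

**Proposition 7 (Primary control effort and angle coherence).** *Define the effective fault durations*

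$$
\tau_-=\frac{Y(\sigma T)}{\sigma},\qquad \tau_+=\int_0^T\big[1+Y(\sigma\tau)\big]d\tau .
$$

*They satisfy $\tau_+\le2\tau_-$ for all $T$, and $\tau_\pm\sim T$ as $T\to0$. For all $M$ and $D$ and all schedules in $\mathcal S_T$,*

$$
\mathcal P_\omega\le\tfrac12F^2\mu(v)\,\tau_+^2,\qquad \mathcal P_\varphi\le\tfrac12F^2\,\Omega(v)\,\tau_+^2 . \tag{18}
$$

*If Assumption 1(a) holds and $D=\epsilon D_0$, then*

$$
\liminf_{\epsilon\to0}\,\sup_{\mathcal S_T}\mathcal P_\omega\ge\tfrac12F^2\mu(v)\,\tau_-^2,\qquad \liminf_{\epsilon\to0}\,\sup_{\mathcal S_T}\mathcal P_\varphi\ge\tfrac12F^2\,\Omega(v)\,\tau_-^2 . \tag{19}
$$

*Proof.* The statements on $\tau_\pm$ follow from $Y'\ge(1+Y)/2$ and $Y(x)\sim x$.

Every decaying solution $\psi$ of the free swing equations obeys the energy balance

$$
\int_t^\infty\dot\psi^\top D\dot\psi\,dt'=\tfrac12\dot\psi(t)^\top M\dot\psi(t)+\tfrac12\psi(t)^\top L\psi(t). \tag{20}
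$$

If $\varphi$ is such a solution, so is $-\int_t^\infty\varphi\,dt'$, whose derivative is $\varphi$.

Apply (20) at $t=0$ to the impulse response $Gv$ and to $\psi=-\int_t^\infty Gv\,dt'$. The latter has $\dot\psi(0)=0$ and $L\psi(0)=-v$. We obtain

$$
\|D^{1/2}\dot Gv\|_{L^2}^2=\tfrac12\mu(v),\qquad \|D^{1/2}Gv\|_{L^2}^2=\tfrac12\Omega(v).
$$

The solution of (7) is the convolution of $Gv$ with $f$. By (15) and (16), $\|f\|_{L^1}\le|F|\tau_+$. Young's convolution inequality gives (18).

At any time $t$ after the last fault, the same two applications of (20) to $\varphi$ give

$$
\mathcal P_\omega\ge\tfrac12\varphi(t)^\top L\varphi(t),\qquad \mathcal P_\varphi\ge\tfrac12\varphi(t)^\top M\varphi(t).
$$

Take the schedules leading to (17), with $t=t_n$. Letting $\epsilon\to0$ and then $n\to\infty$ gives (19), by (2). ∎

With a fault duration $\tau$ in place of $\tau_\pm$, these expressions are those of [3, Props. 7 and 8], up to our weighting of the angle coherence. At weak damping and under Assumption 1(a), those formulas thus give the worst case within a factor of four, once $\tau$ is replaced by $Y(\sigma T)/\sigma$.

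Both worst cases grow as $e^{\sigma T}$. This growth requires reclosing. During one uninterrupted outage the faulted network is itself stable, and the response is bounded uniformly in $T$.

We finally let all lines of $\mathcal L$ fail, indefinitely often. Using a duration constraint of the type introduced in [13], we say that a schedule has *unavailabilities* $\rho_\ell$ and *burst allowance* $B$ if

$$
\int_t^{t'}s_\ell\,dt''\le\rho_\ell\,(t'-t)+B\qquad\text{for all }\ell\text{ and all }t<t' . \tag{21}
$$

**Proposition 8 (Stability region at weak damping).** *Let Assumption 1 hold. Let $D=\epsilon D_0$ and $\rho_\ell=\epsilon r_\ell$, with fixed $r_\ell\ge0$. Set $\gamma_k=u_k^\top D_0u_k$ and $\gamma_*=\min_{k\ge2}\gamma_k$.*

*(i) Suppose $\sum_\ell r_\ell\sigma_\ell<\gamma_*$. For every $B$ there is $\epsilon_0>0$ such that, for $\epsilon<\epsilon_0$, angle differences and frequencies stay bounded under every schedule satisfying (21), from every initial condition.*

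*(ii) Suppose $\sum_\ell r_\ell\sigma_\ell>\gamma_*$. There are $B$ and $\epsilon_0>0$ such that, for each $\epsilon<\epsilon_0$, some periodic schedule satisfying (21) makes the vector of angle differences and frequencies grow exponentially, from almost every initial condition.*

*Proof.* The state modulo uniform angle shifts is $X=(a,\bar a,\dot q_1)$, of dimension $2g-1$. Equation (7) consists of a bounded forcing term and a homogeneous part

$$
\dot X=\Big(A_0-\epsilon\Gamma+\sum_\ell s_\ell K_\ell\Big)X,\qquad A_0=\mathrm{diag}(\mathrm i\Lambda,-\mathrm i\Lambda,0),
$$

where $K_\ell$ is read from (10). The damping term in $\dot a_k$ is $-\epsilon\nu_k^{-1/2}\sum_j(u_k^\top D_0u_j)\dot q_j$, and $\dot q_j=\sqrt{\nu_j}\,(a_j+\bar a_j)/2$ for $j\ge2$. The diagonal part $\Gamma_d$ of $\Gamma$ therefore has the entry $\gamma_k/2$ for $a_k$ and $\bar a_k$. Its entry for $\dot q_1$ is $\gamma_1>0$.

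*Reduction to diagonal damping.* Call the homogeneous system with $\Gamma_d$ in place of $\Gamma$ the comparison system. In it, $\dot q_1$ decouples and decays at the rate $\epsilon\gamma_1$. Since $2\kappa\,\mathrm{Re}(h^\top a)\,\mathrm{Im}(h^\top a)\le\sigma\|a\|^2$, it also satisfies

$$
\frac{d\|a\|^2}{dt}\le\Big(-\epsilon\gamma_*+\sum_\ell s_\ell\sigma_\ell\Big)\|a\|^2 . \tag{22}
$$

The eigenvalues of $A_0$ are simple. First-order perturbation theory gives a matrix $V=\mathbb I+O(\epsilon)$ with

$$
V^{-1}(A_0-\epsilon\Gamma)V=A_0-\epsilon\Gamma_d+O(\epsilon^2).
$$

After this change of basis, the true and comparison generators differ by $O(\epsilon^2)+O(\epsilon)\sum_\ell s_\ell$.

Consider an interval of length $O(1/\epsilon)$ with total outage time $O(1)$. On it, the norm of this difference has integral $O(\epsilon)$, and the comparison propagators are bounded by (22). By Gronwall's inequality, the true and comparison propagators differ by $O(\epsilon)$, uniformly in the schedule.

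*Proof of (i).* Take intervals of length $\Theta/\epsilon$. By (21) and (22), the comparison system multiplies $\|a\|^2$ over such an interval by at most

$$
\exp\Big[-\Theta\Big(\gamma_*-\sum_\ell r_\ell\sigma_\ell\Big)+B\sum_\ell\sigma_\ell\Big].
$$

It multiplies $\dot q_1$ by $e^{-\gamma_1\Theta}$. Fix $\Theta$ so large that its propagator has norm at most $1/4$. For small $\epsilon$, the true propagator has norm at most $1/2$, and it is bounded on subintervals. The homogeneous system is thus uniformly exponentially stable, and bounded forcing gives bounded solutions.

*Proof of (ii).* Number the lines with $r_\ell>0$ from $1$ to $n$, and set $T_\ell=r_\ell\Theta$. For one such line, apply Proposition 5 to the homogeneous equation ($F=0$), with $\vartheta(\tau)=\sigma\tau/2$. Put $\hat h=h/\|h\|$ and $\tilde z=e^{\mathrm i\vartheta}z$. Equation (11) becomes

$$
\frac{d\tilde z}{d\tau}=\frac{\mathrm i\sigma}2\tilde z+\sigma\,\mathrm{Im}(\hat h^\top\tilde z)\,\hat h .
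$$

The part of $\tilde z$ orthogonal to $\hat h$ is multiplied by $e^{\mathrm i\sigma\tau/2}$. The component $\xi=\hat h^\top\tilde z$ obeys $d\xi/d\tau=\mathrm i\sigma\bar\xi/2$, so

$$
\xi(\tau)=\xi(0)\cosh(\sigma\tau/2)+\mathrm i\,\overline{\xi(0)}\,\sinh(\sigma\tau/2).
$$

Let $S_\ell$ be the matrix of the map $\tilde z(0)\mapsto\tilde z(T_\ell)$, acting on $X$ and fixing $\dot q_1$. Choose $k\ge2$ with $\gamma_k=\gamma_*$. The diagonal entry of $S_\ell$ belonging to $a_k$ satisfies

$$
|(S_\ell)_{kk}|\ge\hat h_{\ell,k}^2\cosh(\sigma_\ell r_\ell\Theta/2)-1, \tag{23}
$$

and $\hat h_{\ell,k}\ne0$ by Assumption 1(b).

Let $R_\ell$ multiply each $a_j$ by $e^{\mathrm i\theta_{\ell j}}$ and each $\bar a_j$ by $e^{-\mathrm i\theta_{\ell j}}$, and let it fix $\dot q_1$. The quantity

$$
\mathrm{tr}\big(e^{-\Theta\Gamma_d}R_nS_n\cdots R_1S_1\big) \tag{24}
$$

is a trigonometric polynomial in the angles $\theta_{\ell j}$. Its coefficient of $\exp(\mathrm i\sum_\ell\theta_{\ell k})$ is $e^{-\gamma_*\Theta/2}\prod_\ell(S_\ell)_{kk}$. By (23) and the hypothesis of (ii), the modulus of this coefficient diverges as $\Theta\to\infty$. A Fourier coefficient is bounded by the supremum norm, so we can fix $\Theta$ and the $R_\ell$ such that (24) has modulus larger than $2g$.

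By Proposition 5, $R_nS_n\cdots R_1S_1$ is approximated arbitrarily well by the undamped propagator of a finite schedule with outage times $T_\ell$. This schedule does not depend on $\epsilon$. Append a fault-free interval of length $t_w\in[\Theta/\epsilon,\Theta/\epsilon+C]$ with $\|e^{\mathrm i\Lambda t_w}-\mathbb I\|<\delta$. Kronecker's theorem allows this with $C$ depending on $\delta$ but not on $\epsilon$.

Fix a sufficiently good approximation and a sufficiently small $\delta$. By the reduction above, for all small $\epsilon$ the trace of the true propagator has modulus larger than $2g-1$. One of its $2g-1$ eigenvalues therefore lies outside the unit circle.

Repeat this schedule periodically. The resulting affine period map has exponentially growing orbits for all initial conditions outside a proper affine subspace. The period is at least $\Theta/\epsilon$, so (21) holds with $B=\max_\ell T_\ell$. ∎

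The rates $\sigma_\ell$ do not depend on the loads. An unloaded line has zero performance measures in [3], yet its recurrent faults can destabilize a weakly damped network.

**Remark 2.** For a uniform ratio $d_i/m_i=\gamma$, the threshold reads $\sum_\ell\rho_\ell\sigma_\ell=\gamma$ to leading order. In this case there is also a nonasymptotic sufficient condition. Suppose $\gamma<2\nu_2$, and set

$$
\tilde\nu_k=\sqrt{\nu_k^2-\gamma^2/4},\qquad a_k=\frac{\dot q_k+(\gamma/2+\mathrm i\tilde\nu_k)q_k}{\sqrt{\tilde\nu_k}},\qquad \tilde\sigma_\ell=\kappa_\ell\sum_{k\ge2}\frac{(v_\ell^\top u_k)^2}{\tilde\nu_k}.
$$

The homogeneous system then satisfies (22) exactly, with $\gamma$ and $\tilde\sigma_\ell$ in place of $\epsilon\gamma_*$ and $\sigma_\ell$. Hence $\sum_\ell\rho_\ell\tilde\sigma_\ell<\gamma$ guarantees boundedness for every $B$, without Assumption 1.

## VI. Repeated line contingencies: Examples

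Kron reduction gives $\sum_\ell b_\ell v_\ell v_\ell^\top=L$, where the sum runs over all physical lines. With (2), this yields the sum rule

$$
\sum_\ell b_\ell\,\Omega^\#(v_\ell)=\sum_k\nu_k . \tag{25}
$$

Consider a ring of $g\ge3$ machines with equal inertias $m$ and equal susceptances $b$, and let $\nu_0=\sqrt{b/m}$. The nonzero frequencies are $2\nu_0\sin(\pi k/g)$ for $1\le k<g$. By symmetry and (25), every line has

$$
\sigma=\frac{2\nu_0}{g}\cot\frac{\pi}{2g}\ \longrightarrow\ \frac{4\nu_0}{\pi}\qquad(g\to\infty).
$$

The uniform ring violates Assumption 1. An arbitrarily small change of the inertias restores it and changes $\sigma$ arbitrarily little.

Setting $\eta=1/\sqrt3$ in (1) shows that, on any network, doubling the flow on a line requires

$$
\sigma T\ge2\ln(2+\sqrt3)-\sqrt3\approx0.902 .
$$

A tenfold flow requires $\sigma T$ of at least about $3.77$. For a large ring with $\nu_0=10\ \mathrm{s}^{-1}$, these are total outage times of about $71$ ms and $296$ ms.

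For $M=\mathbb I$ and a simple spectrum, the instability tongue at the forcing frequency $2\nu_k$ has slope $h_k^2/2$ [11]. Thus $\sigma/2b$ is the sum of these slopes. On a ring the widest tongue shrinks as $1/g$ [11]. Accordingly, each distinct frequency contributes at most $4\nu_0/g$ to $\sigma$, so a single-mode estimate is too small by a factor of about $g/\pi$. There is no conflict with [11], where the forcing is sinusoidal and its frequency stays fixed as its amplitude tends to zero.

The rate $\sigma$ can also be much smaller than the rate $\kappa\sqrt{\mu\Omega}$ obtained by using the energy as a Lyapunov function. Take a triangle with $m_1=\delta$, $m_2=m_3=1$, $b_{12}=b_{23}=1$ and $b_{13}=1/\delta$, and fault the line $(1,2)$. Then $\mu\Omega\ge1/(2\delta)$, which diverges as $\delta\to0$. In contrast, the triangle inequality for resistance distances [5] and Proposition 1 give

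$$
\sigma\le\Omega^\#(e_{(1,3)})+\Omega^\#(e_{(3,2)})\le\sqrt{1+\delta}+\sqrt2 .
$$

## VII. Conclusion

One rate per line, built from an effective resistance of $M\#L$, bounds the response of a linearized power network to repeated faults for all inertias and dampings. For almost all inertias and in the limit of weak damping, it gives the exact worst overload, both performance measures within a factor of four, and the leading-order stability region.

Sharpness is proved only in that limit, for a fixed network. The extremal schedules use many short faults, separated by waiting times that may be very long in large networks. We have not estimated how weak the damping must be for them to be effective. The worst case at fixed damping or with a minimal breaker time remains open. So does the nonlinear problem, which matters once the amplified angle differences are no longer small.
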